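\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\dist}{dist}
\newcommand{\Rn}{\mathbb{R}^n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Levenberg-Marquardt method with inexact projections:\\ a local convergence proof by nested balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the local convergence theorem of Gon\c calves, Gon\c calves and Oliveira for the Levenberg-Marquardt method with inexact projections under an error bound condition. We attach an explicit ball to each iterate and show that each ball contains the next. This inclusion keeps the iterates in the region where the assumptions hold, produces their limit, and transfers the convergence rate from the distances to the iterates. All the original tolerances and starting points are covered, and the rates of the iterates are obtained for a wider range of tolerances.
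\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the constrained nonlinear system
\begin{equation}\label{eq:prob}
F(x)=0,\qquad x\in C,
\end{equation}
in which $F:\Omega\to\mathbb{R}^m$ is continuously differentiable on an open set $\Omega\subset\Rn$, and $C\subset\Omega$ is closed and convex. Its solution set $C^*$ is closed, and we suppose that it is not empty. Solutions need not be isolated.

At an iterate $x_k$, the Levenberg-Marquardt method \cite{Levenberg,Marquardt} computes the unique solution $d_k^U$ of
\begin{equation}\label{eq:sub}
\min_{d\in\Rn}\ \|F(x_k)+F'(x_k)d\|^2+\mu_k\|d\|^2,
\end{equation}
where $\mu_k>0$. For $C=\Rn$ and $\mu_k=\|F(x_k)\|^2$, Yamashita and Fukushima \cite{YF} showed that a local error bound suffices for quadratic convergence. Kanzow, Yamashita and Fukushima \cite{KYF} extended this result to the method that projects $x_k+d_k^U$ onto $C$. Weaker error bounds for the projected method are studied in \cite{BFHRS,BFHIY}, and a survey is given in \cite{FIS}.

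Since exact projections may be costly, Gon\c calves, Gon\c calves and Oliveira \cite{GGO} proposed a Levenberg-Marquardt method with inexact projections (LMM-IP), whose accuracy is controlled by relative tolerances $\theta_k$. Their main result \cite[Theorem~7]{GGO} applies when these tolerances stay below an explicit threshold and $x_0$ lies in an explicit ball around a solution. It states that $\{x_k\}$ converges to a solution and that $\{\dist(x_k,C^*)\}$ tends to zero linearly, and superlinearly if $\theta_k\to0$. It is completed by \cite[Theorem~9]{GGO}, which gives the same types of convergence for $\{x_k\}$ under a smaller threshold.

The usual proofs of such results start from an estimate for one iteration and then sum the step lengths three times: to show that the iterates remain near the reference solution, to show that they form a Cauchy sequence, and to bound their distance to the limit. See \cite{GGO,KYF} and, for a recent instance, \cite[Theorem~1]{SRA}. In \cite{GGO}, the third stage also needs a lower bound on $\|d_k^U\|$ and a separate contraction estimate for the steps. The abstract framework of Fischer \cite{Fischer} treats the superlinear case, whereas here a fixed tolerance contributes an error of first order.

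Our goal is to replace these three stages by one inclusion. We choose a ball $B_k$ centered at $x_k$, with radius of the order of $\dist(x_k,C^*)$, which contains every point needed to analyze the $k$-th Levenberg-Marquardt step. We then check that
\[
B_{k+1}\subset B_k .
\]
Thus the assumptions, once valid on $B_0$, are available at every iteration. The balls have a solution in common, and the radius of $B_k$ bounds the distance from $x_k$ to it. Both theorems of \cite{GGO} follow at once.

The ingredients have the following origins. The comparison of the step with the displacement to a nearest solution is due to \cite{YF}, and the use of the error bound at the unprojected point comes from \cite{KYF}. Our estimate \eqref{eq:rate} is, up to a constant, \cite[Lemma~4]{GGO}. Bounding the distance to the limit by a multiple of $\dist(x_k,C^*)$ is a known way of transferring rates; see, e.g., \cite{Fischer,SRA}. Controlling an iteration by shrinking balls is also classical, as it underlies Kantorovich's majorants \cite{Kantorovich} and Pt\'ak's nondiscrete induction \cite{Ptak}. Our contribution is the choice \eqref{eq:balls} of the balls and the resulting proof, in which none of the cited results is assumed.

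\medskip
\noindent{\bf Outline of the paper:} Section~\ref{sec:method} recalls the LMM-IP and proves the one property of inexact projections that we need. Subsection~\ref{sec:local} contains the convergence proof and its comparison with \cite{GGO}. Section~\ref{sec:final} closes with some comments.

\medskip
\noindent{\bf Notation:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $F'$ for the Jacobian of $F$, and $B(x,r)$ for the closed ball with center $x$ and radius $r$. Also, $\dist(x,C^*):=\min_{y\in C^*}\|x-y\|$. Positive errors $e_k\to0$ converge linearly if $\limsup_k e_{k+1}/e_k<1$, superlinearly if $e_{k+1}/e_k\to0$, and quadratically if $e_{k+1}=O(e_k^2)$.

\section{Levenberg-Marquardt method with inexact projections}\label{sec:method}

In this section, we state the method of \cite{GGO} and prove its local convergence. We begin with the notion of projection on which it is based.

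\begin{definition}\label{def:proj}
Given $u\in\Rn$ and $\varepsilon\ge0$, a point $p\in C$ is called an $\varepsilon$--projection of $u$ onto $C$ if
\[
\langle u-p,\,y-p\rangle\le\varepsilon,\qquad\forall y\in C.
\]
\end{definition}

The next proposition is the case of \cite[Proposition~1]{GGO} in which one of the points is feasible. It can be read directly from the definition.

\begin{proposition}\label{prop:proj}
If $p$ is an $\varepsilon$--projection of $u$ onto $C$, then
\[
\|p-y\|\le\|u-y\|+\sqrt{\varepsilon},\qquad\forall y\in C.
\]
\end{proposition}
\begin{proof}
By Definition~\ref{def:proj} and the Cauchy-Schwarz inequality,
\[
\varepsilon\ge\|p-y\|^2+\langle u-y,\,y-p\rangle\ge\|p-y\|\,\big(\|p-y\|-\|u-y\|\big).
\]
If the claim failed, both factors on the right would exceed $\sqrt{\varepsilon}$.
\end{proof}

The method reads as follows.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
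{\bf LMM-IP}
\begin{description}
\item[Step 0.] Choose $x_0\in C$ and tolerances $\theta_0,\theta_1,\ldots\ge0$. Put $k=0$.
\item[Step 1.] Stop if $F(x_k)=0$. Otherwise, let $d_k^U$ solve \eqref{eq:sub} with $\mu_k=\|F(x_k)\|^2$.
\item[Step 2.] Take as $x_{k+1}$ any $\varepsilon_k$--projection of $x_k+d_k^U$ onto $C$, where $\varepsilon_k=\theta_k^2\|d_k^U\|^2$.
\item[Step 3.] Increase $k$ by one and return to Step~1.
\end{description}
\end{minipage}}

\begin{remark}
(i) Step~1 amounts to solving the linear system $(F'(x_k)^TF'(x_k)+\mu_kI)d=-F'(x_k)^TF(x_k)$. Step~2 can always be performed, because the orthogonal projection is an $\varepsilon$--projection for every $\varepsilon\ge0$. (ii) All iterates belong to $C$, so the method can only stop at a solution of \eqref{eq:prob}. From now on, we suppose that it does not stop.
\end{remark}

\subsection{Local convergence of the LMM-IP}\label{sec:local}

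We fix $x_*\in C^*$ and work under the assumptions of \cite{GGO}. Namely, for some $L,\omega,\delta>0$, the ball $U:=B(x_*,\delta)\subset\Omega$ has the following properties.
\begin{itemize}
\item[{\bf(A1)}] $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y\in U$.
\item[{\bf(A2)}] $\omega\dist(x,C^*)\le\|F(x)\|$ for all $x\in U$.
\end{itemize}
In \cite{GGO}, each assumption has its own radius, and $\delta$ is the smaller of the two.

Let $L_0$ be any Lipschitz constant of $F$ on $U$; one exists because $F'$ is bounded there. Integrating {\bf(A1)} along the segment from $x$ to $y$ gives Taylor's estimate
\begin{equation}\label{eq:taylor}
\|F(y)-F(x)-F'(x)(y-x)\|\le\frac L2\|y-x\|^2,\qquad\forall x,y\in U.
\end{equation}
We will use the constants
\[
\theta:=\sup_{k\ge0}\theta_k,\qquad c:=\sqrt{1+\frac{L^2}{4\omega^2}},\qquad \kappa:=\frac{c\,(2L_0+Lc)}{2\omega}.
\]
Put $\rho_k:=\dist(x_k,C^*)>0$ and $\eta_k:=c\theta+\kappa\rho_k$. Whenever $\eta_k<1$, we define
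\begin{equation}\label{eq:balls}
B_k:=B(x_k,R_k),\qquad R_k:=\frac{(1+\theta)\,c\,\rho_k}{1-\eta_k}.
\end{equation}

The whole analysis rests on the following lemma about a single iteration.

\begin{lemma}\label{lem:nested}
If $\eta_k<1$ and $B_k\subset U$, then
\begin{equation}\label{eq:rate}
\rho_{k+1}\le(c\theta_k+\kappa\rho_k)\,\rho_k\le\eta_k\rho_k,
\end{equation}
$\eta_{k+1}\le\eta_k$, and $B_{k+1}\subset B_k$.
\end{lemma}
\begin{proof}
Write $x=x_k$, $d=d_k^U$ and $\rho=\rho_k$, and take $z\in C^*$ with $\|z-x\|=\rho$. Since $R_k\ge c\rho\ge\rho$, we have $x,z\in B_k\subset U$. Hence,
\begin{equation}\label{eq:atz}
\omega\rho\le\|F(x)\|\le L_0\rho,\qquad \|F(x)+F'(x)(z-x)\|\le\frac L2\rho^2.
\end{equation}
The objective of \eqref{eq:sub} is no larger at $d$ than at $z-x$. Dividing this inequality by $\mu_k=\|F(x)\|^2$, we find
\begin{equation}\label{eq:compare}
\|d\|^2+\frac{\|F(x)+F'(x)d\|^2}{\|F(x)\|^2}\le\rho^2+\frac{(L\rho^2/2)^2}{(\omega\rho)^2}=c^2\rho^2.
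\end{equation}
Thus $\|d\|\le c\rho$ and $\|F(x)+F'(x)d\|\le cL_0\rho^2$. In particular, $x+d\in B_k\subset U$, so {\bf(A2)} and \eqref{eq:taylor} give
\begin{equation}\label{eq:trial}
\omega\dist(x+d,C^*)\le\|F(x+d)\|\le cL_0\rho^2+\frac L2c^2\rho^2=\omega\kappa\rho^2.
\end{equation}
As $\sqrt{\varepsilon_k}=\theta_k\|d\|\le c\theta_k\rho$, Proposition~\ref{prop:proj} yields
\begin{equation}\label{eq:y}
\|x_{k+1}-y\|\le\|x+d-y\|+c\theta_k\rho,\qquad\forall y\in C.
\end{equation}
Minimizing over $y\in C^*$ and using \eqref{eq:trial}, we obtain \eqref{eq:rate}. It follows that $\eta_{k+1}\le\eta_k$ and $R_{k+1}\le\eta_kR_k$. Finally, \eqref{eq:y} with $y=x$ shows that
\[
\|x_{k+1}-x_k\|\le(1+\theta)c\rho=(1-\eta_k)R_k\le R_k-R_{k+1},
\]
and therefore $B_{k+1}\subset B_k$.
\end{proof}

We can now prove the convergence of $\{\dist(x_k,C^*)\}$ and $\{x_k\}$ together with their rates. Since $\rho_0\le\|x_0-x_*\|$, the hypothesis below holds whenever $\theta<1/c$ and $x_0\in C$ is close enough to $x_*$.

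\begin{theorem}\label{thm:main}
Let $\{x_k\}$ be generated by the LMM-IP, and assume that $\eta_0<1$ and $B_0\subset U$. Then,
\begin{itemize}
\item[(a)] $\rho_{k+1}\le\eta_0\rho_k$ for all $k\ge0$, so $\{\rho_k\}$ tends to zero linearly. It does so superlinearly if $\theta_k\to0$;
\item[(b)] $\{x_k\}$ converges to some $\bar x\in C^*$, and $\rho_k\le\|x_k-\bar x\|\le R_k$ for all $k\ge0$;
\item[(c)] the convergence of $\{x_k\}$ is linear if $\theta\le1/(3c^2)$, and it is superlinear whenever $\theta_k\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
The conclusion of Lemma~\ref{lem:nested} for $k$ implies its hypothesis for $k+1$. Hence the lemma applies for every $k$, and $\eta_k\le\eta_0$.

(a) Both claims are read from \eqref{eq:rate}.

(b) The sets $B_k\cap C^*$ are compact and nested, and they are nonempty because $R_k\ge\rho_k$. So they have a common point $\bar x$. It satisfies $\rho_k\le\|x_k-\bar x\|\le R_k$, and $R_k\to0$ by (a).

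(c) By (b) and \eqref{eq:rate},
\begin{equation}\label{eq:ratio}
\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\le\frac{R_{k+1}}{\rho_k}\le\frac{(1+\theta)c}{1-\eta_{k+1}}\,(c\theta_k+\kappa\rho_k).
\end{equation}
Since $\rho_k\to0$ and $\eta_k\to c\theta$, the upper limit of the right-hand side is
\[
\frac{(1+\theta)c^2}{1-c\theta}\,\limsup_{k\to\infty}\theta_k .
\]
This number is zero if $\theta_k\to0$. As $c\ge1$, it is at most $2/3$ if $\theta\le1/(3c^2)$.
\end{proof}

It remains to check that the explicit neighborhood used in \cite{GGO} is covered. The constant $c$ is called $c_1$ there, and the quantities below are those of \cite[(15), (20)--(22)]{GGO}.

\begin{corollary}\label{cor:ggo}
Let $\theta_k\le\bar\theta<1/c$ for all $k\ge0$, and put $c_2:=\sqrt{L^2/4+L_0^2}$. Take $\sigma\in(0,\delta)$ such that
\[
\eta:=c\bar\theta+\frac{(2c_2+Lc^2)\sigma}{4\omega}<1,
\qquad\text{and let}\qquad
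r:=\frac{\sigma(1-\eta)}{2(1+c)[1-\eta+(1+\bar\theta)c]}.
\]
If $x_0\in B(x_*,r)\cap C$, then $\eta_0\le\eta$ and all the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}
\begin{proof}
We have $\rho_0\le r\le\sigma/(2c)$. Moreover, $\kappa\le c(2c_2+Lc^2)/(2\omega)$, because $L_0\le c_2$ and $c\ge1$. Hence $\eta_0\le\eta<1$, and
\[
\|x_0-x_*\|+R_0\le r\left(1+\frac{(1+\bar\theta)c}{1-\eta}\right)=\frac{\sigma}{2(1+c)}<\delta,
\]
which gives $B_0\subset U$.
\end{proof}

\begin{remark}
(i) In the setting of Corollary~\ref{cor:ggo}, items (a) and (b) give \cite[Theorem~7]{GGO}, and item (c) gives \cite[Theorem~9]{GGO} with the threshold $\alpha=1/(3c^2)$. The threshold produced by the original proof is smaller than $1/(4c^3)$. For superlinear convergence of $\{x_k\}$, we need no threshold beyond $\bar\theta<1/c$.

(ii) If $\theta_k=O(\|F(x_k)\|)$, then $\theta_k=O(\rho_k)$ by \eqref{eq:atz}. In this case, \eqref{eq:rate}, \eqref{eq:ratio} and $\rho_k\le\|x_k-\bar x\|$ show that both $\{\rho_k\}$ and $\{x_k\}$ converge quadratically. The choice $\theta_k\equiv0$ recovers the quadratic convergence of the projected method of \cite{KYF}.
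\end{remark}

\section{Final remarks}\label{sec:final}

This paper derived the local convergence theory of the LMM-IP from one lemma about a single iteration. The inclusion $B_{k+1}\subset B_k$ takes the place of the localization argument of \cite[Lemma~6]{GGO}, of the Cauchy estimate in \cite[Theorem~7]{GGO}, and of the three step estimates of \cite[Lemma~8]{GGO}. The subproblem enters only through \eqref{eq:compare}, and the projection only through \eqref{eq:y}. Consequently, the proof applies without change to any rule that produces feasible iterates and satisfies these two inequalities. The line search globalization in \cite[Section~3]{GGO} concerns a different algorithm and has not been considered here.

\end{document}
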